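# Recommending Links to Balance the Influence in Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Link recommenders tend to concentrate influence on a few users. Corò, D'Angelo and Velaj showed how to recommend links that raise the influence of a chosen group, and asked for a recommender whose objective is the balance of influence among all users. We give one with provable guarantees. Every user must receive a prescribed number of links from its own list of candidates. The goal is to minimize a symmetric norm of the vector of influences, such as the largest influence or the total influence of the top 1%. We assume throughout that the weights entering each user sum to at most $1-\delta$.

For the non-progressive Linear Threshold Model, whose influence measure includes PageRank, we obtain a constant factor approximation for every fixed $\delta$. It holds on all directed networks and for every efficiently computable symmetric norm. The constant is $2^{\mathrm{poly}(1/\delta)}$. For $\ell_p$ norms with $p\ge2$, a randomized algorithm achieves $O(p/\delta^2)$. If new links weigh at most $\eta\le\delta/4$, the largest influence can be approximated within $1+4\eta/\delta$, and the linear dependence on $\eta$ is optimal unless P = NP. For the ordinary Linear Threshold Model and fixed $\delta$ we obtain the factor $O(n^{\kappa/\delta})$, where $n$ is the number of users and $\kappa$ bounds the weight of the closed walks through a user. For fixed $\kappa\in(0,1]$, a factor $n^{\Omega(\kappa)}$ is unavoidable for the largest influence unless P = NP.

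## 1 Introduction

A link recommender tells each user whom to follow, and through the sum of these suggestions it decides who will be heard. Recommenders that only predict likely links favor accounts that are already prominent [Su *et al.*, 2016; Stoica *et al.*, 2018]. Corò et al. [2019] therefore proposed to judge links by their effect on social influence, and gave an algorithm that promotes a given group of users. They left open the design of a recommender that directly optimizes the balance of influence.

We study this question in the following form. A conventional recommender supplies each user with a list of relevant accounts. The platform must choose a fixed number of accounts from every list, and it uses this freedom to keep the resulting influences as even as possible.

This is a load balancing problem in which the sizes of the jobs depend on the assignment. When $v$ follows $u$, user $u$ gains a share of the influence of $v$. That influence depends on the links given to other users, possibly including $u$. A rounding error made at one user thus enlarges the errors made at the next, and constant factors can compound along paths. Our main result is that this compounding can be stopped at a factor independent of the size of the network.

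### 1.1 Related Work

The *Influence Maximization with Augmentation* problem (IMA) asks for a bounded number of links that maximize the spread of a seed set. It has been studied under the Independent Cascade Model [D'Angelo *et al.*, 2019; Chen *et al.*, 2024] and under the Linear Threshold Model (LTM), where the objective turns out to be modular [Corò *et al.*, 2019; Corò *et al.*, 2021]. Chaoji et al. [2012] and Khalil et al. [2014] allow links anywhere in the network, and also maximize an aggregate spread. Becker et al. [2023] and Bhaskara et al. [2024] add links to improve the access to information of the worst-off users.

Link changes have also been used to make PageRank fairer to a group [Tsioutsiouliklis *et al.*, 2022; Liu *et al.*, 2026], to match prescribed scores [Gupta *et al.*, 2026], and, heuristically, to reduce its Gini index [Sahu, 2023]. Closest to our work, Fercoq et al. [2013] optimize linear functions of PageRank through a linear program over occupation measures, and we use the same kind of relaxation. For discrete links with constraints that couple different pages, they give a heuristic. We know of no earlier approximation guarantee for minimizing the largest influence, or a general symmetric norm, in our setting.

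Two classical problems are closely related. Without propagation, our problem is scheduling on unrelated machines, which has constant factor approximations for the makespan [Lenstra *et al.*, 1990] and for all symmetric norms [Chakrabarty and Swamy, 2019]. With no existing edges and one link of weight 1 per user, it becomes minimum congestion confluent flow, whose approximability is logarithmic [Chen *et al.*, 2007]. Our rounding can also be read as replacing a randomized policy of a Markov decision process by a deterministic one. On atomless state spaces this can be done without loss for finitely many criteria [Feinberg and Piunovskiy, 2019].

**Our Contribution** We introduce the *Influence Balancing with Augmentation* problem (IBA) for networks whose incoming weights sum to at most $1-\delta$. For the non-progressive LTM we show that every fractional recommendation can be rounded in polynomial time so that all symmetric norms simultaneously grow by a factor depending only on $\delta$ (Theorem 2). This factor is very large, so we give two further roundings with small explicit factors: one for light links (Theorem 1) and one for $\ell_p$ norms (Theorem 3). The guarantees transfer to the ordinary LTM with a loss governed by the weight of closed walks (Corollary 1). For the largest influence and fixed $\delta$, Theorems 4 and 5 show that the error for light links and the exponent of this loss are optimal up to constant factors, unless P = NP.

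## 2 Notation and Problem Statement

We begin with the two measures of influence, and then define IBA and its relaxation.

### 2.1 Information Diffusion Models

A network is a directed graph $G=(V,E,w)$ with $n$ users and nonnegative rational weights. An edge $(u,v)$ means that $v$ follows $u$. Let $W$ be the matrix with $W[u,v]=w_{uv}$ on edges and zero elsewhere. The network has *resistance* $\delta\in(0,1/2]$ if every column of $W$ sums to at most $1-\delta$. We write $L=1/\delta$ and $H=(I-W)^{-1}=\sum_{j\ge0}W^j$.

The *reverse walk* moves from $v$ to $u$ with probability $W[u,v]$, and stops with the remaining probability. Started at $u$, it visits $i$ an expected $H[i,u]$ times. Hence
$$\sum_i H[i,u]\le L\qquad\text{and}\qquad H[i,u]\le H[i,i].\tag{1}$$

In LTM, each user draws a uniform threshold in $[0,1]$ and becomes permanently active once the weight coming from active users reaches it. Let the weight of a walk be the product of its edge weights. A single seed $u$ activates $v$ with probability equal to the total weight of the simple paths from $u$ to $v$ [Kempe *et al.*, 2015; Chen *et al.*, 2010]. The *LTM influence* $\sigma_u$, the expected number of users that $u$ activates, is thus the total weight of the simple paths starting at $u$.

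In the *non-progressive* LTM [Kempe *et al.*, 2015], thresholds are redrawn at every step. A user is active exactly when the weight coming from the users active at the previous step reaches its threshold. The *cumulative influence* $f_u$ is the expected number of active (user, step) pairs when only $u$ is active at step 0. By linearity, it is the total weight of all walks starting at $u$, so $f=H\mathbf 1$. If all columns sum to exactly $1-\delta$, then $\delta f/n$ is the PageRank vector. In that case the total influence is always $n/\delta$, and links only redistribute it.

The *echo* of the network is $\kappa=\max_u H[u,u]-1$. It is zero on acyclic networks, where $\sigma=f$. By (1), it is at most $L$ times the largest edge weight.

**Lemma 1.** *For every user $u$, $\ \sigma_u\le f_u\le 2(1+\kappa)(2nL)^{\kappa L}\sigma_u$.*

*Proof.* The first inequality is clear. Let $T=\lceil L\ln(2nL)\rceil$. The walks with at least $T$ edges weigh at most $nL(1-\delta)^T\le1/2\le f_u/2$ in total. Cut any shorter walk at its last visit to $u$, then at its last visit to the next user, and so on. This writes it as a simple path on at most $T$ users with a closed walk, possibly empty, attached to each. Hence $f_u/2\le(1+\kappa)^T\sigma_u$. □

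### 2.2 Problem Statement

In IBA, each user $v$ has a list $C_v$ of other users that it does not yet follow, weights $w_{uv}$ for $u\in C_v$, and an integer $0\le k_v\le|C_v|$. A *recommendation* $S$ picks exactly $k_v$ users from each $C_v$ and adds the corresponding edges $(u,v)$. Since $k_v$ is fixed, any dilution of the old weights by the new links can be included in $w$.

We assume that every augmented network has resistance $\delta$, and we let $\kappa$ be the largest echo among them. We denote by $\eta>0$ the largest weight of a candidate link, and by $\beta\le1$ the largest total weight that a recommendation can add to one user.

The goal is to minimize $\|f(S)\|$ or $\|\sigma(S)\|$ for a given *symmetric norm*, that is, a norm invariant under permutations and sign changes. Examples are the $\ell_p$ norms and $\mathrm{top}_j$, the sum of the $j$ largest absolute entries.

For nonnegative vectors, write $g\preceq\alpha f$ if $\mathrm{top}_j(g)\le\alpha\,\mathrm{top}_j(f)$ for all $j$. By Ky Fan's dominance theorem, this implies $\|g\|\le\alpha\|f\|$ for every symmetric norm [Bhatia, 1997]. If $t$ is the $j$-th largest entry of $f$, then
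$$\mathrm{top}_j(f)=jt+\|(f-t)_+\|_1.\tag{2}$$

**The Relaxation** Let $K_v=\{x_v\in[0,1]^{C_v}:\sum_u x_{uv}=k_v\}$. A *plan* is a point $x\in\prod_vK_v$, and the recommendations are the integral plans. A plan gives the candidate link $(u,v)$ the weight $x_{uv}w_{uv}$, which defines $W_x$, $H_x$ and $f(x)$. The vertices of $K_v$ are integral, so every plan has resistance $\delta$.

The substitution $y_v=f_vx_v$ identifies the plans with the points of the polytope
$$f_v\ge0,\quad y_v\in f_vK_v,\quad f_u=1+\sum_{v:(u,v)\in E}w_{uv}f_v+\sum_{v:u\in C_v}w_{uv}y_{uv}\qquad(u,v\in V).\tag{3}$$
Over (3), the norms $\ell_\infty$ and $\mathrm{top}_j$ can be minimized exactly by linear programming. Any norm that can be evaluated in polynomial time can be minimized within a factor $1+\epsilon$ by the ellipsoid method [Grötschel *et al.*, 1988]. It remains to round plans. We will use the resolvent identity: for plans $x,z$ and $\Delta=W_z-W_x$,
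$$f(z)-f(x)=H_x\Delta f(z)=H_z\Delta f(x).\tag{4}$$

## 3 Approximation for IBA

We first describe a general rounding procedure and apply it to light links. We then handle arbitrary links by splitting the users into groups that barely affect themselves.

### 3.1 A Rounding Procedure

The procedure follows the scheme of Beck and Fiala [1981]. It keeps the influence of a user fixed until the remaining choices can change it only a little.

Its input is a plan $x^0$ and, for each $v$, a polytope $Q_v\subseteq K_v$ that contains $x^0_v$ and is given by linear constraints. For $x\in\prod_vQ_v$, let $Q_v(x)$ be the smallest face of $Q_v$ containing $x_v$. Let $d_v(x)$ be its dimension and let $d(x)=\sum_vd_v(x)$. The procedure also uses efficiently computable *charges* $a_{iv}(x)\ge0$ that satisfy
$$\sum_{i\in V}a_{iv}(x)\le d_v(x)\qquad\text{for all }v\text{ and }x.\tag{5}$$

**Algorithm 1** Iterated rounding.

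1. Set $x:=x^0$ and $U:=V$.
2. For each $i\in U$ with $\sum_va_{iv}(x)\le1$, record the *witness* $x^i:=x$ and remove $i$ from $U$.
3. If $d(x)=0$, return $z:=x$.
4. Add to (3) the constraints $y_v\in f_vQ_v(x)$ for all $v$, and $f_i=f_i(x^0)$ for all $i\in U$.
5. Replace $x$ by the plan of a vertex of this polytope, and go to line 2.

**Lemma 2.** *Algorithm 1 runs in polynomial time, and each $z_v$ is a vertex of $Q_v$. Every user $i$ receives a witness, and*
$$f_i(x^i)=f_i(x^0),\qquad \sum_va_{iv}(x^i)\le1,\qquad z_v\in Q_v(x^i)\ \text{ for all }v.$$

*Proof.* At line 4 we have $d(x)>0$, and every user in $U$ has total charge greater than 1. By (5), $|U|<d(x)$.

The constraints $f_v\ge0$ and $y_v\in f_vQ_v(x)$ define a cone of dimension $n+d(x)$. The polytope of line 4 is the intersection of this cone with $n+|U|$ hyperplanes, and it contains the current point. As $n+|U|<n+d(x)$, none of its vertices lies in the relative interior of the cone. Since $f\ge1$ on (3), some $x_v$ moves to a proper face of $Q_v(x)$.

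So the faces only shrink, and $d(x)$ strictly decreases. When $d(x)=0$ all charges vanish, and line 2 empties $U$. The properties of the witnesses follow. Every linear program involves only the input and $f(x^0)$, so it has polynomial size. □

By (4), the error at a user is its sensitivity to the other users multiplied by their *final* influences. These may be large. The next lemma lets us cap them at any level $c$ and account for the overflow in $\ell_1$. It is used only in the analysis.

**Lemma 3.** *Let $z$ be a plan, $X\subseteq V$ and $c\ge0$. There is a vector $g\ge0$ with the following properties, where $e_v=(g_v-c)_+$ for $v\in X$, $e_v=0$ for $v\notin X$, and $m=g-e$.*

1. *$\|f(z)-g\|_1\le\beta L\|e\|_1$.*
2. *$g\le f(x)+H_x(W_z-W_x)\,m$ for every plan $x$.*

*Proof.* Let $B_x$ be the part of $W_x$ that comes from candidate links. The map
$$g\mapsto\mathbf 1+W_zg-B_ze$$
is continuous and sends the box $[0,f(z)]$ into itself. Let $g$ be a fixed point. Then $f(z)-g=H_zB_ze$, which gives the first claim by (1). Since $W_z-W_x=B_z-B_x$, we also have
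$$(I-W_x)g=\mathbf 1+(W_z-W_x)m-B_xe.$$
Multiplying by the nonnegative matrix $H_x$ and dropping the last term gives the second claim. □

### 3.2 Light Links

**Theorem 1.** *Let $r\ge1$ be an integer with $\theta:=2\eta L/r<1$. Given a plan $x^0$ with $f=f(x^0)$, one can find in polynomial time a plan $z$ whose entries are multiples of $1/r$ and such that*
$$\|f(z)-f\|_\infty\le\frac{\theta}{1-\theta}\|f\|_\infty,\qquad f(z)\preceq\Big(1+\max\Big\{\frac{\theta}{1-\theta},\ \beta L\Big\}\Big)f.$$
*In particular, if $\eta<\delta/2$, then $r=1$ yields a recommendation.*

*Proof.* Let $Q_v$ be the set of $x_v\in K_v$ with $\lfloor rx^0_{uv}\rfloor\le rx_{uv}\le\lceil rx^0_{uv}\rceil$ for all $u$. Call an entry *loose* if it is not a multiple of $1/r$. The entries of $x_v$ have an integer sum, so the number $N_v$ of loose ones is never 1. If $N_v\ge2$, then $d_v(x)=N_v-1\ge N_v/2$. In particular, the vertices of $Q_v$ have no loose entries. Define
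$$a_{iv}(x)=\frac1{\theta r}\sum_{u:\ x_{uv}\text{ loose}}H_x[i,u]\,w_{uv}.$$
By (1), $\sum_ia_{iv}(x)\le N_v\eta L/(\theta r)=N_v/2$, so (5) holds. Let $z$ be the output of Algorithm 1.

Fix a user $i$, let $x=x^i$, and let $\Delta=W_z-W_x$. Then $|\Delta[u,v]|\le w_{uv}/r$ on the loose entries of $x$, and $\Delta$ vanishes elsewhere. Lemma 2 gives
$$f_i(x)=f_i\qquad\text{and}\qquad\sum_v\big|(H_x\Delta)[i,v]\big|\le\theta.\tag{6}$$
By (4), $|f_i(z)-f_i|\le\theta\|f(z)\|_\infty$ for every $i$. Hence $\|f(z)\|_\infty\le\|f\|_\infty/(1-\theta)$, and the first bound follows.

For the second bound, let $t$ be the $j$-th largest entry of $f$. Apply Lemma 3 with $X=V$ and $c=t/(1-\theta)$, using the witness $x^i$ for coordinate $i$. Since $0\le m\le c$, (6) gives $g_i\le f_i+\theta c$, and therefore $e_i\le(f_i-t)_+$. Thus
$$\mathrm{top}_j(f(z))\le\mathrm{top}_j(f)+\frac{\theta}{1-\theta}\,jt+\beta L\|(f-t)_+\|_1,$$
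and (2) completes the proof. □

### 3.3 Arbitrary Links

For heavy links, Theorem 1 stops at a grid of step about $\delta$. Beyond that point, a rounding error may be as large as the influence that caused it. We continue with users that have only two options.

Fix a plan and a set $X\subseteq V$. For each $v\in X$, let $Q_v\subseteq K_v$ be a segment containing $x_v$, and call its endpoints the *options* of $v$. For $v\notin X$, let $Q_v=\{x_v\}$. The plans in $\prod_vQ_v$ are called *admissible*.

Under an admissible plan, start the reverse walk at $v\in X$, and run it until it stops or is again in $X$. Let $s_v$ be the probability that it stops first, and let $q_{vi}$ be the probability that it arrives at $i\in X$. Put
$$q_v=\sum_{i\in X\setminus\{v\}}q_{vi}.$$
The users outside $X$ are fixed, so these numbers depend only on $x_v$, and they are affine in it. We say that $X$ has *feedback at most $\rho$* if $q_v\le\rho s_v$ for all $v\in X$ and all admissible plans. We record two observations.

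1. Every set has feedback at most $L$, because $s_v\ge\delta$.
2. If the feedback is at most $\rho$, the walk from $v\in X$ stops without visiting $X\setminus\{v\}$ with probability $s_v/(s_v+q_v)\ge1/(1+\rho)$.

**Lemma 4.** *Suppose that $X$ has feedback at most $\rho=\delta^2/8$, and let $x^0$ be admissible. One can find in polynomial time an admissible plan $z$ in which every user of $X$ takes one of its options and $f(z)\preceq9L^2f(x^0)$.*

*Proof.* Let $x$ be admissible. If $d_v(x)=0$, set all charges $a_{iv}(x)$ to zero. Otherwise, let $b'$ and $b''$ be column $v$ of the weight matrix under the two options, and let $\xi_{iv}=|(H_x(b'-b''))_i|$. Define
$$a_{iv}(x)=\begin{cases}\xi_{iv}/(4L)&\text{if }i\notin X,\\ 2L\,\xi_{iv}&\text{if }i\in X\setminus\{v\},\\ 0&\text{if }i=v.\end{cases}$$

We check (5). By (1), the charges of the first kind sum to at most $1/2$. For $b\in\{b',b''\}$, consider the walk from $v$ that takes its first step according to $b$ and all later steps according to $x$. Its expected number of visits to $i\ne v$ is $(H_xb)_i$. By Observation 2, it reaches $X\setminus\{v\}$ with probability at most
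$$q_v+\rho q_{vv}\le\rho(s_v+q_{vv})\le\rho,$$
where $q$ and $s$ refer to the option $b$. From then on it makes at most $L$ visits in expectation. So the charges of the second kind sum to at most $2L\cdot2\rho L=1/2$.

Let $z$ be the output of Algorithm 1, and let $t$ be the $j$-th largest entry of $f=f(x^0)$. Apply Lemma 3 with $c=2Lt$. Fix $i$, let $x=x^i$, and let $\Delta=W_z-W_x$. Column $v$ of $\Delta$ vanishes unless $d_v(x)=1$. In that case $0\le m_v\le c$ and $|(H_x\Delta)[i,v]|\le\xi_{iv}$.

If $i\notin X$, Lemmas 2 and 3 give $g_i\le f_i+4Lc$.

If $i\in X$, we must also bound the effect of its own choice, which was not charged. By (1) and $H_xW_x=H_x-I$,
$$(H_x\Delta)[i,i]\le(1-\delta)H_x[i,i]-\big(H_x[i,i]-1\big)\le1-\delta.$$
Hence $g_i\le f_i+\delta c/2+(1-\delta)c=f_i+c-t$.

Altogether, $e\le(f-t)_+$ and $g\le f+8L^2t$. Therefore
$$\mathrm{top}_j(f(z))\le\mathrm{top}_j(f)+8L^2jt+L\|(f-t)_+\|_1\le9L^2\,\mathrm{top}_j(f).\qquad\square$$

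The next lemma reduces the feedback, whichever options are later chosen. Its two-pass coloring comes from majority colorings of digraphs [Kreutzer *et al.*, 2017].

**Lemma 5.** *Suppose that $X$ has feedback at most $\rho>0$. One can partition $X$ in polynomial time into at most 16 classes such that each class $Y$ has feedback at most $2\rho/3$, however the users of $X\setminus Y$ are fixed within their segments.*

*Proof.* For distinct $v,i\in X$, let $\lambda(v,i)$ be the sum of $q_{vi}/q_v$ over the two options of $v$, where $0/0=0$. Then $\sum_i\lambda(v,i)\le2$.

Order $X$ arbitrarily. In increasing order, give each $v$ one of four colors so as to minimize the sum of $\lambda(v,i)$ over the earlier users $i$ of that color. In decreasing order, assign a second color in the same way with respect to the later users. The classes are the 16 pairs of colors.

If $v$ lies in class $Y$, then $\sum_{i\in Y\setminus\{v\}}\lambda(v,i)\le2/4$. Consequently
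$$\sum_{i\in X\setminus Y}q_{vi}\ge q_v/2$$
under both options of $v$, and by affinity on the whole segment.

Now fix an admissible plan and let $\gamma=1/(2+2\rho)$. By Observation 2, a walk at $i\in X\setminus Y$ stops without visiting $Y$ with probability at least $1/(1+\rho)$. So, with probability at least $\gamma q_v$, the walk from $v$ first arrives in $X\setminus Y$ and then stops without visiting $Y$. The quantities $s'_v,q'_v$ defined with respect to $Y$ therefore satisfy
$$s'_v\ge s_v+\gamma q_v\ge(1/\rho+\gamma)q_v,\qquad q'_v\le(1-\gamma)q_v.$$
Finally,
$$\frac{1-\gamma}{1/\rho+\gamma}=\rho\,\frac{1+2\rho}{2+3\rho}\le\frac{2\rho}3.\qquad\square$$

These lemmas yield our main result.

**Theorem 2.** *There is a function $\alpha(\delta)=2^{O(\delta^{-21})}$ with the following property. Given an IBA instance with resistance $\delta$ and a plan $x$, one can find in deterministic polynomial time a recommendation $S$ with $f(S)\preceq\alpha(\delta)f(x)$. In particular, $\|f(S)\|\le\alpha(\delta)\|f(x)\|$ for all symmetric norms at once.*

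*Proof.* First suppose that every user has two options. Start with $X=V$, which has feedback at most $L$, and proceed recursively. If the current bound on the feedback is at most $\delta^2/8$, apply Lemma 4. Otherwise, split the set by Lemma 5 and process the nonempty classes one after another, each starting from the plan left by the previous one.

The recursion has depth $D=\lceil\log_{3/2}(8L^3)\rceil$. Lemma 4 is applied to disjoint nonempty sets, at most $\min\{n,16^D\}$ times. So in polynomial time every user takes one of its options, at the cost of a factor $(9L^2)^{16^D}$ in the order $\preceq$.

We reduce the general case to this one by rounding one binary digit at a time, as in [Lovász *et al.*, 1986]. Let $r$ be the least power of two with $r\ge4L$. Theorem 1 makes all entries multiples of $1/r$, at the cost of a factor $1+L$.

While $r\ge2$, the integers $rx_{uv}$ of a user $v$ have the even sum $rk_v$, so an even number of them are odd. Raise half of the corresponding entries by $1/r$ and lower the other half by $1/r$. This gives one option of $v$, and the opposite change gives the other. Both options lie in $K_v$, their entries are multiples of $2/r$, and their midpoint is $x_v$. The recursive procedure therefore halves $r$.

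After at most $\log_2(8L)$ halvings the plan is integral. The total factor is at most
$$(1+L)\,(9L^2)^{16^D\log_2(8L)},$$
which is $2^{O(L^{21})}$ because $3\log_{3/2}16<21$. □

We now solve the relaxation and round its solution. For LTM influence, with optimum $S^*$, we use $\|\sigma(S)\|\le\|f(S)\|$ and bound $\|f(S^*)\|$ by Lemma 1. This gives the following.

**Corollary 1.** *Fix $\delta$, and consider any symmetric norm that can be evaluated in polynomial time. IBA has polynomial-time approximations with the following factors, where the hidden constants in items 1 and 2 depend only on $\delta$.*

1. *$O(1)$ for cumulative influence.*
2. *$O(n^{\kappa/\delta})$ for LTM influence. This is a constant if all augmented networks are acyclic, or if all weights are $O(1/\log n)$.*
3. *$1+4\eta/\delta$ for the largest cumulative influence, if $\eta\le\delta/4$.*

## 4 Improving the Dependence on the Resistance

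We now give a rounding whose loss is polynomial in $1/\delta$ for $\ell_p$ norms. On networks with cycles, rounding the users independently is in general biased, because a walk may use the same choice several times. Weighting the outcomes by a determinant removes the bias, as it does for other random matrix inverses [Dereziński and Mahoney, 2019].

Given a plan $x$, write each $x_v$ as the mean of a distribution $\nu_v$ on at most $|C_v|+1$ vertices of $K_v$. Draw $S$ with probability
$$\mathbf P(S)=\frac{\det(I-W_S)}{\det(I-W_x)}\prod_v\nu_v(S_v).\tag{7}$$
The determinants are positive, since $I-tW$ is invertible for all $t\in[0,1]$. They are also affine in each column. Hence (7) is a probability distribution, and the marginal of any set of users is obtained by leaving the other columns fractional. We can therefore sample $S$ user by user in polynomial time.

The analysis resamples one user at a time, in the manner of Stein's method for concentration [Chatterjee, 2007].

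**Theorem 3.** *Let $x$ be a plan of an instance with resistance $\delta$, and draw $S$ from (7). Then $\mathbf E f(S)=f(x)$, and for every $p\ge2$,*
$$\big(\mathbf E\|f(S)\|_p^p\big)^{1/p}\le\frac{2p}{\delta^2}\,\|f(x)\|_p.$$
*In particular, $\mathbf E\|f(S)\|_\infty=O(\delta^{-2}\log n)\,\|f(x)\|_\infty$.*

*Proof.* Write $F=f(S)$, $f=f(x)$, $H=H_S$ and $W=W_S$. Let $Z=HW=H-I$.

Fix a user $v$ and condition on the choices of all other users. Let $H^\circ$ and $f^\circ$ refer to the network in which column $v$ is zero, and put $\mu_v=f^\circ_v\le F_v$. For a possible column $b$ of $v$, let
$$D_b=1-(H^\circ b)_v,\qquad\zeta_b=H^\circ b/D_b.$$
Inserting column $b$ multiplies the determinant by $D_b$, so $0<D_b\le1$. The conditional probability of $b$ is $\nu_v(b)D_b/\bar D$, where $\bar D\le1$ is the mean of $D_b$ under $\nu_v$.

Suppose that $v$ takes column $b$. The Sherman–Morrison formula gives $H=H^\circ+\zeta_bH^\circ[v,\cdot]$. For any other possible column $b'$, it follows that
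$$Z[\cdot,v]=Hb=\zeta_b,\qquad F=f^\circ+\mu_v\zeta_b,\qquad H(b-b')=D_{b'}(\zeta_b-\zeta_{b'}).\tag{8}$$
Average the last identity over $b'\sim\nu_v$. This shows that column $v$ of $H(W-W_x)$ is $\bar D(\zeta_b-\mathbf E_v\zeta_b)$, where $\mathbf E_v$ denotes the conditional expectation. By (4), $F-f=H(W-W_x)f$, so $\mathbf EF=f$.

Now fix a user $i$. Let $(\zeta,F_i)$ and $(\zeta',F'_i)$ be conditionally independent copies of $(Z[i,v],F_i)$. By (8), $F_i-F_i'=\mu_v(\zeta-\zeta')$. Since $t^{p-1}$ is convex,
$$\mathbf E_v\big[(\zeta-\mathbf E_v\zeta)F_i^{p-1}\big]=\mathbf E_v\big[(\zeta-\zeta')_+\big(F_i^{p-1}-(F_i')^{p-1}\big)\big]\le(p-1)\,\mathbf E_v\big[F_i^{p-2}\mu_v\zeta^2\big].$$
Define the random matrix $A[i,v]=\mu_vZ[i,v]^2/F_i$. Multiply the last inequality by $\bar Df_v$, take expectations, and sum over $v$. This gives
$$\mathbf EF_i^p\le\mathbf E\Big[F_i^{p-1}\big(f+(p-1)Af\big)_i\Big].\tag{9}$$

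We next bound the column and row sums of $A$, for every outcome $S$. By (8), $\mu_vZ[i,v]\le F_i$. Hence $A\le Z$, and the columns of $A$ sum to at most $L$.

For row $i$, let $R=\sum_vF_vZ[i,v]^2$. By Cauchy–Schwarz,
$$Z[i,v]^2\le(1-\delta)\sum_uH[i,u]^2\,W[u,v].$$
Using $WF\le F$ and $H=I+Z$, we get
$$R\le(1-\delta)\sum_uF_uH[i,u]^2\le(1-\delta)R+2LF_i.$$
So $R\le2L^2F_i$, and the rows of $A$ sum to at most $2L^2$.

A nonnegative matrix whose row and column sums are at most $2L^2$ has norm at most $2L^2$ on every $\ell_p$. Summing (9) over $i$ and applying Hölder's inequality twice yields
$$\mathbf E\|F\|_p^p\le2pL^2\|f\|_p\,\mathbf E\|F\|_p^{p-1}\le2pL^2\|f\|_p\big(\mathbf E\|F\|_p^p\big)^{1-1/p}.$$
This is the stated bound. For $\ell_\infty$, take $p=\max\{2,\ln n\}$. □

Since the rounding is unbiased, any linear constraints on $f$ added to (3) are preserved in expectation. A lower bound on the cumulative influence of each demographic group is one example.

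## 5 Hardness of Approximation

We show that items 2 and 3 of Corollary 1 have the right form. Both reductions produce instances with resistance $1/2$, so they apply to every $\delta\le1/2$.

**Theorem 4.** *For every rational $\eta\in(0,1/2]$, it is NP-hard to approximate the largest influence within a factor smaller than $1+\eta/3$. This holds on acyclic instances, where $\sigma=f$, with all candidate links of weight $\eta$.*

*Proof.* Consider jobs of size 1 or 2, each with a set of allowed machines. It is NP-hard to decide whether they can be assigned with all loads at most 2 [Lenstra *et al.*, 1990; Ebenlendr *et al.*, 2014].

Create a user for each job and each machine. Give every machine and every job of size 2 two private followers, with weight $1/2$. Each job must follow one of its allowed machines, with weight $\eta$.

The influence of a job is its size, and that of a machine is $2+\eta\cdot\text{load}$. So the optimum is either at most $2+2\eta$ or at least $2+3\eta$. The ratio of these values is at least $1+\eta/3$. □

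In LTM a path cannot revisit a user, so a recommender can lower influence by closing cycles. The next proof shows that doing this well is a Max-Cut problem.

**Theorem 5.** *There is an absolute constant $c>0$ such that, for every fixed rational $\kappa\in(0,1]$, it is NP-hard to approximate the largest LTM influence within $n^{c\kappa}$ on instances with resistance $1/2$ and echo at most $\kappa$.*

*Proof.* Take a cubic graph on $N$ vertices, and let $\mu$ be the largest fraction of its edges in a cut. There are constants $\mu_1>\mu_2$ for which it is NP-hard to distinguish $\mu\ge\mu_1$ from $\mu\le\mu_2$ [Berman and Karlinski, 1999].

*The gadget.* Orient the edges arbitrarily. Below, $i$ and $j$ range over vertices, $e$ over edges, and $b$ over $\{0,1\}$. The users are $s$, $t$, $z_i$, $c_i^b$, $z_e$, $c_e^b$, and $d_{e,i}^b$ for $i\in e$. Their number is $M=O(N)$.

- User $t$ follows every $z_i$ with weight $1/(2N)$.
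- Each $z_i$ must receive one link from $\{c_i^0,c_i^1\}$, and each $z_e$ one from $\{c_e^0,c_e^1\}$, with weight $1/2$. No other user receives links.
- User $c_i^b$ follows the three users $d_{e,i}^b$ with weight $1/6$ each.
- For $e=(i,j)$, user $c_e^b$ follows $d_{e,i}^b$ and $d_{e,j}^{1-b}$ with weight $1/4$ each.
- User $d_{e,i}^b$ follows $s$ with weight $1/4$ and $z_e$ with weight $\kappa/4$.

The resistance is $1/2$. Under any recommendation, the only cycles are two triangles through each $z_e$, of weight $\kappa/32$ each. So the echo is at most $\sum_{l\ge1}(\kappa/16)^l\le\kappa$.

A recommendation selects bits $b_i$ and $b_e$. Call the incidence $(e,i)$ *matched* if $c_e^{b_e}$ follows $d_{e,i}^{b_i}$, and let $\varphi$ be the fraction of matched incidences. If $b_i=b_j$, exactly one incidence of $e=(i,j)$ is matched. Otherwise both can be matched. Hence the largest possible value of $\varphi$ is $(1+\mu)/2$.

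We compute the total weight $h$ of the simple paths from $s$ to $t$, reading them backwards. Each begins with $t,z_i,c_i^{b_i},d_{e,i}^{b_i}$. There are $3N$ such beginnings, of equal weight and of total weight $1/8$. The path may then go directly to $s$, with weight $1/4$. Otherwise it continues through $z_e$, $c_e^{b_e}$ and a different $d$-user to $s$, with weight $\kappa/128$. There is one such continuation if $(e,i)$ is matched, and there are two if it is not. Therefore
$$64h=2+\frac{\kappa(2-\varphi)}{16}\ \ge\ \lambda:=2+\frac{\kappa(3-\mu)}{32},$$
and equality is attainable.

*Amplification.* Arrange copies of the gadget in a complete 128-ary tree of depth $D$. User $s$ of each non-root copy follows user $t$ of its parent with weight $1/2$. This preserves the resistance and creates no cycles. Under every recommendation, each level multiplies the total weight of the paths from the root's $t$ to the $t$-users by at least $\lambda$. So the optimum is at least $\lambda^D$.

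Conversely, use a choice attaining equality in every copy. Let $a_l$ be the weight of the nonempty simple paths from user $t$ of a copy with $l$ levels below it. The simple paths between two given users weigh at most 1 in total, so $a_0=0$ and $a_l\le64M+\lambda a_{l-1}$. As $\lambda\ge2$, we get $a_l\le64M\lambda^l$, and every user has influence at most $M+64M\lambda^D$. The optimum thus lies in $[\lambda^D,65M\lambda^D]$.

The values of $\lambda$ in the two cases of Max-Cut differ by a factor of at least $\exp(2\gamma\kappa)$, for an absolute constant $\gamma\in(0,1)$. Choose $D=\lceil\ln(65M)/(\gamma\kappa)\rceil$. Then $n\le2M\cdot128^D\le\exp(6D)$, which is polynomial in $N$ for fixed $\kappa$. The optima in the two cases differ by a factor of at least
$$\frac{\exp(2\gamma\kappa D)}{65M}\ge\exp(\gamma\kappa D)\ge n^{\gamma\kappa/6}.$$
Any $c<\gamma/6$ proves the theorem. □

## 6 Conclusions and Future Work

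We gave a link recommender whose objective is the balance of influence among all users. For fixed resistance, it is within a constant factor of the optimum for cumulative influence, on every network and for every efficiently computable symmetric norm. For the largest LTM influence, with fixed resistance and fixed echo $\kappa\in(0,1]$, the best polynomial-time factor is $n^{\Theta(\kappa)}$ unless P = NP.

The constant of Theorem 2 is of theoretical interest only. The main open question is whether it can be made polynomial in $1/\delta$, as it is for light links and for each fixed $\ell_p$ norm with $p\ge2$. Our results do not cover networks without resistance, a single global budget of links, or the Independent Cascade Model.

## References

[Beck and Fiala, 1981] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 3(1):1–8, 1981.

[Becker *et al.*, 2023] R. Becker, G. D'Angelo, and S. Ghobadi. Improving fairness in information exposure by adding links. In *37th AAAI*, 2023.

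[Berman and Karlinski, 1999] P. Berman and M. Karlinski. On some tighter inapproximability results. In *26th ICALP*, 1999.

[Bhaskara *et al.*, 2024] A. Bhaskara, A. Crane, S. Jain, M. M. H. U. Mazumder, B. D. Sullivan, and P. Yalamanchili. Optimizing probabilistic propagation in graphs by adding edges. arXiv:2407.02624, 2024.

[Bhatia, 1997] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[Chakrabarty and Swamy, 2019] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In *51st STOC*, 2019.

[Chaoji *et al.*, 2012] V. Chaoji, S. Ranu, R. Rastogi, and R. Bhatt. Recommendations to boost content spread in social networks. In *21st WWW*, 2012.

[Chatterjee, 2007] S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Relat. Fields*, 138:305–321, 2007.

[Chen *et al.*, 2007] J. Chen, R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. *J. ACM*, 54(4), 2007.

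[Chen *et al.*, 2010] W. Chen, Y. Yuan, and L. Zhang. Scalable influence maximization in social networks under the linear threshold model. In *10th ICDM*, 2010.

[Chen *et al.*, 2024] X. Chen, Y. Song, and J. Tang. Link recommendation to augment influence diffusion with provable guarantees. In *WWW*, 2024.

[Corò *et al.*, 2019] F. Corò, G. D'Angelo, and Y. Velaj. Recommending links to maximize the influence in social networks. In *28th IJCAI*, 2019.

[Corò *et al.*, 2021] F. Corò, G. D'Angelo, and Y. Velaj. Link recommendation for social influence maximization. *TKDD*, 15(6), 2021.

[D'Angelo *et al.*, 2019] G. D'Angelo, L. Severini, and Y. Velaj. Recommending links through influence maximization. *Theor. Comput. Sci.*, 2019.

[Dereziński and Mahoney, 2019] M. Dereziński and M. W. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. In *NeurIPS*, 2019.

[Ebenlendr *et al.*, 2014] T. Ebenlendr, M. Krčál, and J. Sgall. Graph balancing: A special case of scheduling unrelated parallel machines. *Algorithmica*, 68(1):62–80, 2014.

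[Feinberg and Piunovskiy, 2019] E. A. Feinberg and A. B. Piunovskiy. Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. *SIAM J. Control Optim.*, 57(1), 2019.

[Fercoq *et al.*, 2013] O. Fercoq, M. Akian, M. Bouhtou, and S. Gaubert. Ergodic control and polyhedral approaches to PageRank optimization. *IEEE Trans. Autom. Control*, 58(1), 2013.

[Grötschel *et al.*, 1988] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[Gupta *et al.*, 2026] P. Gupta, A. Jain, A. Mukhopadhyay, A. Bagchi, S. Ranu, and A. Chakraborty. Target PageRank: Matching prescribed PageRank scores via budgeted edge additions. arXiv:2611.06782, 2026.

[Kempe *et al.*, 2015] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. *Theory of Computing*, 11:105–147, 2015.

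[Khalil *et al.*, 2014] E. B. Khalil, B. Dilkina, and L. Song. Scalable diffusion-aware optimization of network topology. In *20th KDD*, 2014.

[Kreutzer *et al.*, 2017] S. Kreutzer, S. Oum, P. Seymour, D. van der Zypen, and D. R. Wood. Majority colourings of digraphs. *Electron. J. Combin.*, 24(2), 2017.

[Lenstra *et al.*, 1990] J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.*, 46:259–271, 1990.

[Liu *et al.*, 2026] C. Liu, H. Sun, A. N. Zehmakan, and Z. Zhang. Efficient edge rewiring strategies for enhancing PageRank fairness. arXiv:2602.02512, 2026.

[Lovász *et al.*, 1986] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 7(2):151–160, 1986.

[Sahu, 2023] S. Sahu. Heuristics for inequality minimization in PageRank values. arXiv:2310.18537, 2023.

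[Stoica *et al.*, 2018] A.-A. Stoica, C. Riederer, and A. Chaintreau. Algorithmic glass ceiling in social networks: The effects of social recommendations on network diversity. In *27th WWW*, 2018.

[Su *et al.*, 2016] J. Su, A. Sharma, and S. Goel. The effect of recommendations on network structure. In *25th WWW*, 2016.

[Tsioutsiouliklis *et al.*, 2022] S. Tsioutsiouliklis, E. Pitoura, K. Semertzidis, and P. Tsaparas. Link recommendations for PageRank fairness. In *WWW*, 2022.
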